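# Optimal Velocity Fields for Dynamic Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow-based generative models express a transport map $T$ as the time-one flow of a velocity field, and their stability depends on the spatial regularity of that field. For $C^1$ maps with symmetric positive definite Jacobian, Tsimpos, Ren, Zech and Marzouk (2025) found the schedule of the straight-line interpolation that minimizes the field's Lipschitz constant. We optimize over *all* velocity fields and require only that $T$ be monotone and injective. In their setting the minimum is exactly $\ln K$, where $K$ is the bi-Lipschitz constant of $T$, and an explicit interpolation attains it. Without symmetry or differentiability it lies between $\ln K$ and $\ln K+\pi/2$, and both bounds are sharp. Our main theorem also covers $K=\infty$. For every Osgood modulus of continuity, the optimal cost equals the lower bound imposed by a single pair of particles, up to a factor depending only on the dimension. On a compact set, $T$ is therefore the flow of a log-Lipschitz field if and only if it is bi-Hölder, and of an Osgood field if and only if it is continuous. Schedules cannot achieve either conclusion. The proof splits $T$ into spatial scales and runs the scales simultaneously.

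**Keywords:** measure transport, optimal transport, monotone maps, log-Lipschitz vector fields, Osgood condition, flow-based models

## 1. Introduction

Neural ODEs and flow matching (Chen et al., 2018; Lipman et al., 2023) generate samples by solving

$$\dot X_t(x)=v_t(X_t(x)),\qquad X_0(x)=x,\qquad t\in[0,1],\tag{1}$$

with $x$ drawn from a source measure $\mu$. The output has law $\nu=T_\sharp\mu$, where $T=X_1$. Many fields produce the same $T$, but they amplify errors differently. If $v$ is $\Lambda$-Lipschitz in space, an error $\epsilon$ in the field can move the output by up to $\epsilon e^{\Lambda}$. This led Tsimpos et al. (2025) to ask for the best field that realizes a prescribed $T$.

### 1.1 Challenges and motivations

Tsimpos et al. answer the question for paths of the form $X_t=(1-\tau(t))\,\mathrm{id}+\tau(t)T$. They assume that $\nabla T$ is continuous, symmetric and positive definite on a compact convex set. They compute the best *schedule* $\tau$ and show that its Lipschitz constant is logarithmic in the extreme eigenvalues of $\nabla T$.

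Their theorem has three limitations. It does not say whether other paths do better. It needs a symmetric Jacobian. Most seriously, it needs $T$ to be bi-Lipschitz, whereas optimal transport maps between densities bounded above and below on convex domains are in general only bi-Hölder. The first two issues are raised in their discussion section.

A map that is not bi-Lipschitz cannot be the flow of a Lipschitz field. However, (1) remains well posed for log-Lipschitz fields, and more generally under Osgood's condition. The Grönwall–Osgood inequality limits how quickly two particles can separate, which gives a necessary condition on $T$. We prove that for monotone maps this condition is also sufficient. New paths are needed for this: already for $T(x)=\sqrt x$, no schedule gives a field with any Osgood modulus.

### 1.2 Our contributions

- Under the hypotheses of Tsimpos et al., we find the minimal Lipschitz constant among all velocity fields, and a minimizer in closed form (Theorem 1).
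- For monotone bi-Lipschitz maps on arbitrary sets, we determine the minimum up to the sharp additive constant $\pi/2$, in every dimension (Theorem 2).
- For all monotone injective maps and all Osgood moduli, we determine the optimal cost up to a dimensional factor (Theorem 3). This is our main result.
- We characterize the monotone maps generated by log-Lipschitz and by Osgood fields (Corollary 4). We apply the results to Brenier maps between rough densities and to triangular maps (Section 4).

### 1.3 Related work

The closest work is Tsimpos et al. (2025). Chen et al. (2025) optimize both coefficients of a stochastic interpolant with independent endpoints and obtain logarithmic Lipschitz constants for Gaussian targets. Becker et al. (2026) show that their elliptic schedules asymptotically attain the same Gaussian optimum. For Gaussians the map is linear, and the value in Theorem 1 is then also attained by the matrix power $T^t$. Stéphanovitch (2026) proves regularity bounds for flow matching fields, whose terminal map is not prescribed. Marzouk et al. (2025) study straight-line fields, including those of triangular maps. De Nitti and Fernández-Real (2024) realize one-dimensional monotone maps by autonomous fields.

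In geometric analysis, Reimann (1976) relates quasiconformal maps to flows of non-Lipschitz fields. Freedman and He (1988) show that, for general bi-Lipschitz maps, the number of factors of small distortion need not be logarithmic in the distortion. We know of no earlier converse to the Osgood bound for monotone maps.

Several of our tools are known. The hyperbolic interpolation in Theorem 1 consists of extremals of a linear-quadratic action (see Rizzi and Schiavoni Piazza, 2026). The use of $\mathrm{id}+T$ together with Kirszbraun's theorem goes back to Minty (1962). Fragmenting a flow and shrinking supports by conjugation are standard in the study of diffeomorphism groups (Banyaga, 1997; Calegari and Freedman, 2006). Colombo and Kumar (2026) use fields acting simultaneously on nested scales to prove that Osgood's uniqueness criterion is sharp. Our main new ingredient is Proposition 14, which runs a *prescribed* composition of flows simultaneously and removes all resulting errors.

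## 2. Preliminaries

### 2.1 Notation

For a pair of points $x\ne y$ and a map $F$, write $\Delta x=x-y$ and $\Delta F=F(x)-F(y)$. Balls $B(c,r)$ are open. The letter $C$ denotes constants that depend only on the dimension $d$.

An *Osgood modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\psi(r):=\omega(r)/r$ is nonincreasing and $\int_0^1dr/\omega(r)=\infty$. We set $\omega(0)=0$. Such a function is continuous and subadditive, and

$$\omega(cr)\le c\,\omega(r)\quad(c\ge1),\qquad \min\{r,R\}\le\frac{\omega(r)}{\psi(R)}.\tag{2}$$

The main examples are the Lipschitz modulus $\omega(r)=r$ and the log-Lipschitz modulus $\omega_{\log}(r)=r\max\{1,\ln(1/r)\}$. We write $[F]_\omega=\sup|\Delta F|/\omega(|\Delta x|)$.

### 2.2 Transport maps

**Assumption 1.** The set $\Omega\subset\mathbb R^d$ has at least two points. The map $T:\Omega\to\mathbb R^d$ is injective and monotone, that is, $\langle\Delta T,\Delta x\rangle\ge0$ for all pairs.

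We write $T_s=(1-s)\,\mathrm{id}+sT$. The *bi-Lipschitz constant* $K\in[1,\infty]$ is the supremum of the ratios $|\Delta T|/|\Delta x|$ and of their reciprocals. The setting of Tsimpos et al. is contained in the following special case.

**Assumption 2.** The set $\Omega$ is compact and convex with nonempty interior, $T$ is $C^1$, and $\nabla T$ is symmetric positive definite everywhere.

Under Assumption 2, let $\sigma_{\min}$ and $\sigma_{\max}$ be the extreme eigenvalues of $\nabla T$ over $\Omega$. Then $K=\max\{\sigma_{\max},1/\sigma_{\min}\}$.

### 2.3 Velocity fields

A *field* is a Borel map $(x,t)\mapsto v_t(x)\in\mathbb R^d$, defined for all $x\in\mathbb R^d$, with $\int|v_t(0)|\,dt<\infty$. If $\int[v_t]_\omega\,dt<\infty$, then by Osgood's theorem (1) has a unique flow, consisting of homeomorphisms (Bahouri et al., 2011, Section 3.1). The field *realizes* $T$ if $X_1=T$ on $\Omega$. We study

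$$\Lambda_\omega^*(T)=\inf\Big\{\sup_{t\in[0,1]}[v_t]_\omega:\ v\text{ realizes }T\Big\}.\tag{3}$$

For nonzero $z_0,z_1$, let $\operatorname{dist}_\omega(z_0,z_1)$ be the infimum of $\int|\dot z|/\omega(|z|)\,dt$ over absolutely continuous paths from $z_0$ to $z_1$ in $\mathbb R^d\setminus\{0\}$. Define the *two-particle cost*

$$D_\omega(T)=\sup_{x\ne y}\operatorname{dist}_\omega(\Delta x,\Delta T).$$

The difference $z=\Delta X_t$ of two trajectories is such a path, and $|\dot z|\le[v_t]_\omega\,\omega(|z|)$. Hence

$$\sup_{x\neq y}\bigg|\int_{|\Delta x|}^{|\Delta T|}\frac{dr}{\omega(r)}\bigg|\ \le\ D_\omega(T)\ \le\ \Lambda^*_\omega(T).\tag{4}$$

This is the Grönwall–Osgood bound. We omit the subscript when $\omega(r)=r$. In that case, for $d\ge2$, we have $\operatorname{dist}(z_0,z_1)^2=\ln^2(|z_1|/|z_0|)+\angle(z_0,z_1)^2$.

## 3. Main Results

We first solve (3) exactly in the setting of Tsimpos et al.

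**Theorem 1.** *Under Assumption 2, let $\lambda=\ln K=\max\{\ln\sigma_{\max},-\ln\sigma_{\min}\}$. Then*

$$\Lambda^*(T)=D(T)=\lambda .$$

*If $\lambda>0$, then for every $x_0\in\Omega$ the minimum is attained by a field with trajectories*

$$X_t(x)=x_0+\frac{\sinh((1-t)\lambda)}{\sinh\lambda}\,(x-x_0)+\frac{\sinh(t\lambda)}{\sinh\lambda}\,(T(x)-x_0).\tag{5}$$

*These trajectories stay in $\Omega$ if $T(\Omega)\subset\Omega$.*

The proof, in Appendix A.2, rests on a conserved quantity. A three-stage path removes symmetry, differentiability and convexity of the domain.

**Theorem 2.** *Under Assumption 1, if $K<\infty$, then*

$$\ln K\le\Lambda^*(T)\le\ln K+\frac\pi2 .$$

*Dilations attain the lower bound, and the quarter-turn of the plane attains the upper bound.*

The proof is in Appendix A.3. Our main theorem needs no bi-Lipschitz bound.

**Theorem 3.** *There is a constant $C_d$, depending only on $d$, such that for every Osgood modulus $\omega$ and every $T$ satisfying Assumption 1,*

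$$D_\omega(T)\le\Lambda_\omega^*(T)\le C_d\,D_\omega(T).$$

*The infimum in (3) is attained whenever it is finite.*

We outline the proof, which is in Appendix A.4. Near $s=0$, the path $T_s$ builds the features of $T$ one scale after another, finest first. Each block of scales costs $O(D_\omega)$, but the number of blocks is unbounded. Fields acting at well-separated scales can be added without their costs accumulating, so we would like to run the blocks at the same time. The difficulty is that the flow of a sum is not the composition of the flows.

We therefore shrink each fine motion into tiny balls and make the coarser field constant on those balls, so that it carries them rigidly. The errors this creates have the Lipschitz cost of the coarser motion but act at the finer scale. Their $\omega$-cost is thus smaller by a large factor, and an induction removes them.

**Corollary 4.** *Let Assumption 1 hold with $\Omega$ compact.*

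*(a) A log-Lipschitz field realizes $T$ if and only if $T$ and $T^{-1}$ are Hölder continuous. If both are $\gamma$-Hölder with constant $H\ge1$, where $0<\gamma\le1$, and if $\Omega$ and $T(\Omega)$ have diameter at most $1$, then*

$$\Lambda^*_{\omega_{\log}}(T)\le C_d\Big(\frac\pi2+2\ln\frac{1+\ln H}{\gamma}\Big).$$

*If no larger exponent works for both maps, then $\Lambda^*_{\omega_{\log}}(T)\ge\ln(1/\gamma)$.*

*(b) We have $\Lambda_\omega^*(T)<\infty$ for some Osgood modulus $\omega$ if and only if $T$ is continuous.*

A logarithmic law thus persists beyond the bi-Lipschitz class, with $1/\gamma$ in place of $K$. It is out of reach of schedules, that is, of nondecreasing $C^1$ functions $\tau$ with $\tau(0)=0$ and $\tau(1)=1$.

**Proposition 5.** *Let $T(x)=\sqrt x$ on $[0,1]$. For every schedule $\tau$ and every Osgood modulus $\omega$, any field with trajectories $T_{\tau(t)}$ has $\int_0^1[v_t]_\omega\,dt=\infty$.*

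Both statements are proved in Appendix A.5.

**Remark 6.** The path (5) can be integrated exactly with one evaluation of the field, just like a straight line:

$$T(x)=x_0+\cosh\lambda\,(x-x_0)+\frac{\sinh\lambda}{\lambda}\,v_0(x).$$

The fields of Corollary 4(a) are also stable under approximation. If $v$ has log-Lipschitz constant $\Lambda$ and $\|\hat v-v\|_\infty\le\epsilon$, Osgood's inequality bounds the distance between their trajectories by $\epsilon^{\exp(-\Lambda)}$ for small $\epsilon$.

**Remark 7.** Monotonicity cannot simply be dropped from Theorem 3. A reflection of a disk has $D(T)=\pi$, but it reverses orientation, so no field realizes it.

## 4. Examples

### 4.1 Ill-conditioned symmetric maps

Write $\alpha=\sigma_{\min}$ and $\beta=\sigma_{\max}$. When the optimal schedule of Tsimpos et al. has a transition time in $(0,1)$, their formula for its Lipschitz constant reads

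$$\ln\frac{(\beta-\alpha)^2}{4\alpha(\beta-1)(1-\alpha)} .$$

This is strictly larger than $\lambda$. To see it, apply the AM–GM inequality to the two splittings

$$\beta-\alpha=(\beta-1)+(1-\alpha)=\alpha(\beta-1)+\beta(1-\alpha),$$

whose equality cases are transitions at times $0$ and $1$. In the remaining cases their value is $\lambda$, and Theorem 1 shows that their schedule is optimal among all fields. For $\beta=1/\alpha=K$ the comparison is as follows.

| Path | Lipschitz constant $\Lambda$ | Error factor $e^\Lambda$ |
|---|---|---|
| Constant speed | $K-1$ | $e^{K-1}$ |
| Optimal schedule | $2\ln\frac{K+1}2$ | $(K+1)^2/4$ |
| Optimal field (5) | $\ln K$ | $K$ |

### 4.2 Brenier maps between rough densities

Let $\mu$ and $\nu$ have densities bounded above and below by positive constants on bounded open convex sets, and zero elsewhere. Caffarelli (1992) proved that the Brenier map is then Hölder continuous up to the boundary. The same applies to its inverse. By Corollary 4(a), *the Brenier map is the time-one flow of a log-Lipschitz field.*

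One cannot replace log-Lipschitz by Lipschitz, even by changing the transport map. Burago and Kleiner (1998) and McMullen (1998) constructed densities on the square, bounded above and below, that are not the Jacobian of any bi-Lipschitz map. No Lipschitz field carries such a density to the uniform one.

### 4.3 Triangular maps

For the shear $T(x)=(x_1,x_2+kx_1)$ with $k>0$, every schedule has Lipschitz constant $k\sup\dot\tau\ge k$. Scheduling gains nothing here, but a logarithmic bound still holds.

Let $\Omega$ be convex. Suppose $T$ is $C^1$ and $\nabla T$ is lower triangular, with norm at most $R\ge1$ and diagonal entries at least $1/R$. Put $\epsilon=1/(3R^2)$ and $E=\operatorname{diag}(\epsilon^{\,i-(d+1)/2})_{i=1}^d$. The off-diagonal part of the Jacobian of $ETE^{-1}$ has norm at most $R\epsilon/(1-\epsilon)\le1/(2R)$. Hence $ETE^{-1}$ is monotone and $2R$-bi-Lipschitz. The linear field $x\mapsto(\ln E)x$ realizes $E$. Concatenating three flows and using Theorem 2 gives

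$$\Lambda^*(T)\le(d-1)\ln(3R^2)+\ln(2R)+\frac\pi2=(2d-1)\ln R+O(d).$$

The coefficient $2d-1$ is sharp. For $R\ge\sqrt2$, the bidiagonal matrix with diagonal $1/R$ and subdiagonal $R/2$ satisfies the hypotheses. Its inverse has an entry of size $R(R^2/2)^{d-1}$, so (4) gives a matching lower bound.

## 5. Discussion

For monotone maps, the worst pair of particles determines the best possible regularity of the velocity field, up to a dimensional factor. Two questions remain. First, Theorems 1 and 2 are dimension-free, while our proof of Theorem 3 covers space by cubes. We do not know whether $C_d$ must grow with $d$. Second, the fields of Theorem 3 come from a recursive construction. They are only measurable in time, need not be gradients, and may move particles outside $\Omega$. A log-Lipschitz counterpart of the explicit formula (5) would be more useful for training.

## References

- H. Bahouri, J.-Y. Chemin, R. Danchin. *Fourier Analysis and Nonlinear Partial Differential Equations.* Springer, 2011.
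- A. Banyaga. *The Structure of Classical Diffeomorphism Groups.* Kluwer, 1997.
- C. Becker, T. Kargin, K. Hassibi, A. Ozdaglar, P. A. Parrilo. Elliptic sampling: optimal interpolant schedules for Gaussians and beyond. arXiv:2611.18542, 2026.
- D. Burago, B. Kleiner. Separated nets in Euclidean space and Jacobians of biLipschitz maps. *Geom. Funct. Anal.* 8:273–282, 1998.
- L. A. Caffarelli. Boundary regularity of maps with convex potentials. *Comm. Pure Appl. Math.* 45:1141–1151, 1992.
- D. Calegari, M. H. Freedman. Distortion in transformation groups. *Geom. Topol.* 10:267–293, 2006.
- R. T. Q. Chen, Y. Rubanova, J. Bettencourt, D. Duvenaud. Neural ordinary differential equations. *NeurIPS*, 2018.
- Y. Chen, E. Vanden-Eijnden, J. Xu. Lipschitz-guided design of interpolation schedules in generative models. arXiv:2509.01629, 2025.
- R. Colombo, A. Kumar. Sharpness of the Osgood criterion for the continuity equation with divergence-free vector fields. arXiv:2601.12096, 2026.
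- N. De Nitti, X. Fernández-Real. Optimal transport of measures via autonomous vector fields. arXiv:2405.06503, 2024.
- M. H. Freedman, Z.-X. He. Factoring the logarithmic spiral. *Invent. Math.* 92:129–138, 1988.
- Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. *ICLR*, 2023.
- Y. Marzouk, Z. Ren, J. Zech. Distribution learning via neural differential equations: minimal energy regularization and approximation theory. arXiv:2502.03795, 2025.
- C. T. McMullen. Lipschitz maps and nets in Euclidean space. *Geom. Funct. Anal.* 8:304–314, 1998.
- G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29:341–346, 1962.
- H. M. Reimann. Ordinary differential equations and quasiconformal mappings. *Invent. Math.* 33:247–270, 1976.
- L. Rizzi, A. J. A. Schiavoni Piazza. Linear quadratic optimal transport and interpolation inequalities. arXiv:2605.23608, 2026.
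- A. Stéphanovitch. Lipschitz regularity in flow matching and diffusion models: sharp sampling rates and functional inequalities. arXiv:2604.06065, 2026.
- P. Tsimpos, Z. Ren, J. Zech, Y. Marzouk. Optimal scheduling of dynamic transport. *COLT*, 2025. arXiv:2504.14425.

## Appendix A. Proofs of main results

### A.1 Preliminary results

We allow fields on any compact time interval $I$. A field *generates* its terminal flow map. Put

$$L(v)=\int_I\operatorname{Lip}(v_t)\,dt,\qquad S(v)=\int_I\|v_t\|_\infty\,dt,\qquad W(v)=\int_I[v_t]_\omega\,dt.$$

These quantities are unchanged by reparameterizing or reversing time, and they add under concatenation. Take as a new time variable the normalized integral of $\epsilon+[v_t]_\omega$, and let $\epsilon\to0$. This shows that $\Lambda_\omega^*(T)$ is the infimum of $W(v)$ over fields realizing $T$. Hence $\Lambda^*_\omega$ is subadditive under composition and invariant under inversion.

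Similarly, suppose $L(v)\le\ell$, $S(v)\le\delta$ and $W(v)\le A$, with $\ell,\delta,A>0$. The normalized integral of $1/|I|+\operatorname{Lip}(v_t)/\ell+\|v_t\|_\infty/\delta+[v_t]_\omega/A$ is then a time variable in which

$$\operatorname{Lip}(v_t)\le4\ell,\qquad\|v_t\|_\infty\le4\delta,\qquad[v_t]_\omega\le4A\qquad(0\le t\le1).\tag{6}$$

**Lemma 8.** *If $\Lambda_\omega^*(T|_F)\le A<\infty$ for every finite $F\subset\Omega$, then a field with $\sup_t[v_t]_\omega\le A$ realizes $T$.*

*Proof.* By (4) and the Osgood condition, $T$ is continuous. Let $(x_i)$ be dense in $\Omega$, and let $v^n$ realize $T$ on $\{x_1,\dots,x_n\}$ with $[v^n_t]_\omega\le A+1/n$. Replace $v^n_t$ by $v_t^n(\cdot+c(t))-\dot c(t)$, with $c(0)=c(1)=0$ and $c$ chosen so that $x_1$ moves to $T(x_1)$ at constant velocity. The fields now obey a common linear growth bound for almost every $t$.

Pass to a subsequence along which the trajectory of each $x_i$ converges uniformly, and $t\mapsto v^n_t(q)$ converges weak-$*$ in $L^\infty$ for each $q\in\mathbb Q^d$. For almost every $t$, the limit has $[v_t]_\omega\le A$ on $\mathbb Q^d$ and extends by continuity. Set $v_t=0$ at the other times.

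The fields are equicontinuous in space. Approximating each limiting trajectory by step functions with values in $\mathbb Q^d$, we can therefore pass to the limit in the integral form of (1). Thus $v$ realizes $T$ at every $x_i$, and by continuity on $\Omega$. ∎

We use Kirszbraun's theorem: a Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to $\mathbb R^d$ with the same constant.

**Lemma 9.** *Let $X_t:\Omega\to\mathbb R^d$ be continuous and piecewise $C^1$ in $t$, with $X_t$ and $\dot X_t$ continuous in $x$. Let $\ell(t)$ and $\delta(t)$ be bounded Borel functions.*

*(a) If $|\Delta\dot X_t|\le\ell(t)|\Delta X_t|$, there is a field with $v_t\circ X_t=\dot X_t$ and $\operatorname{Lip}(v_t)\le\ell(t)$. If also $|\dot X_t|\le\delta(t)$, we can arrange $\|v_t\|_\infty\le\delta(t)$.*

*(b) If $\Omega$ is finite and $|\Delta\dot X_t|\le A\,\omega(|\Delta X_t|)$, there is a field with $v_t\circ X_t=\dot X_t$ and $[v_t]_\omega\le\sqrt d\,A$.*

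*Proof.* (a) Prescribe $v_t(X_t(x))=\dot X_t(x)$ for $x$ in a countable dense subset of $\Omega$. Extend to the points of $\mathbb Q^d$ one at a time, always choosing the value of least norm that preserves the Lipschitz bound. The allowed values form a countable intersection of closed balls, which is nonempty by Kirszbraun's theorem. The centers and radii are Borel in $t$, so the chosen value is too. Extend by continuity. For the last claim, compose with the projection onto the closed ball of radius $\delta(t)$.

(b) Define the $i$th component of $v_t(z)$ as $\min_{x\in\Omega}\{\dot X_t(x)_i+A\,\omega(|z-X_t(x)|)\}$, and use the subadditivity of $\omega$. ∎

### A.2 Proof of Theorem 1

Inequality (4) gives $\lambda=\ln K\le D(T)\le\Lambda^*(T)$. If $\lambda=0$, then $T$ is a translation and we are done.

Let $\lambda>0$. The symmetric matrix $\nabla T$ has spectrum in $[e^{-\lambda},e^\lambda]$, so $\|\nabla T-(\cosh\lambda) I\|\le\sinh\lambda$. Since $\Omega$ is convex,

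$$|\Delta T-(\cosh\lambda)\Delta x|\le(\sinh\lambda)|\Delta x|.$$

For the path (5), the difference $z=\Delta X_t$ satisfies

$$\ddot z=\lambda^2z,\qquad z(0)=\Delta x,\qquad\dot z(0)=\frac{\lambda}{\sinh\lambda}\big(\Delta T-(\cosh\lambda)\Delta x\big).$$

Hence $\lambda^2|z|^2-|\dot z|^2$ is constant in time and nonnegative at $t=0$. Lemma 9(a) gives a $\lambda$-Lipschitz field with these trajectories.

The two coefficients in (5) are nonnegative, and their sum is at most $1$ by convexity of $\sinh$ on $[0,\infty)$. Thus $X_t(x)$ is a convex combination of $x_0$, $x$ and $T(x)$. ∎

### A.3 Proof of Theorem 2

The lower bound is (4). For the upper bound let $X=\alpha\,\mathrm{id}+\beta T$, where $(\alpha,\beta)$ runs from $(1,0)$ to $(0,1)$ along three consecutive arcs:

$$\Big(\cos t,\frac{\sin t}K\Big)_{0\le t\le\pi/4},\qquad\frac1{\sqrt2}\Big(e^{-t},\frac{e^t}K\Big)_{0\le t\le\ln K},\qquad\Big(\frac{\cos t}K,\sin t\Big)_{\pi/4\le t\le\pi/2}.$$

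Then

$$|\Delta X|^2-|\Delta\dot X|^2=(\alpha^2-\dot\alpha^2)|\Delta x|^2+(\beta^2-\dot\beta^2)|\Delta T|^2+2(\alpha\beta-\dot\alpha\dot\beta)\langle\Delta x,\Delta T\rangle.$$

The last term is nonnegative, because $\dot\alpha\le0\le\dot\beta$ and $T$ is monotone. On the three arcs, the first two terms sum to

$$\cos2t\,\big(|\Delta x|^2-K^{-2}|\Delta T|^2\big),\qquad0,\qquad-\cos2t\,\big(|\Delta T|^2-K^{-2}|\Delta x|^2\big),$$

all of which are nonnegative. Lemma 9(a) gives a $1$-Lipschitz field acting for time $\ln K+\pi/2$.

A dilation of ratio $K$ is generated by $x\mapsto(\ln K)x$. The quarter-turn is monotone, with $K=1$ and $D=\pi/2$. ∎

### A.4 Proof of Theorem 3

Products of maps denote compositions. Let $\mathcal G(\ell,\delta)$ be the set of maps generated by a field with $L\le\ell$ and $S\le\delta$, and put $\mathcal G(\ell)=\mathcal G(\ell,\infty)$. By Grönwall's inequality, maps in $\mathcal G(\ell)$ are $e^\ell$-bi-Lipschitz. A field *lives in* an open set if it vanishes outside that set. We use three elementary facts.

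- **Gluing.** If fields living in disjoint open sets have $\operatorname{Lip}\le\ell$, $\|\cdot\|_\infty\le\delta$ and $[\cdot]_\omega\le A$, their sum obeys the bounds $\ell$, $\delta$ and $2A$. Conversely, each summand has Lipschitz constant at most that of the sum. Both claims follow by splitting a segment at a boundary point.
- **Rescaling.** Conjugating a flow by a dilation of ratio at most $1$ increases none of these three quantities. This follows from (2).
- **Small support.** An $\ell$-Lipschitz field living in a ball of radius $R$ has $\|\cdot\|_\infty\le\ell R$ and, by (2), $[\cdot]_\omega\le2\ell/\psi(R)$.

Let $\chi(s)=\min\{1,(2-s)_+\}$. If a Lipschitz map vanishes at $c$, multiplying it by $\chi(|x-c|/R)$ at most triples its Lipschitz constant.

Costs will be expressed through

$$\Theta(\rho,\ell)=\int_{\rho e^{-\ell}}^{\rho}\frac{dr}{\omega(r)}=\int_0^\ell\frac{ds}{\psi(\rho e^{-s})}.$$

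This function is nondecreasing in both arguments. For $c,c'\ge1$,

$$\begin{gathered}\Theta(\rho,\ell+\ell')=\Theta(\rho,\ell)+\Theta(\rho e^{-\ell},\ell'),\qquad\Theta(c\rho,c'\ell)\le cc'\,\Theta(\rho,\ell),\\ \frac{\ell}{\psi(\rho e^{-\ell})}\le\Theta(\rho,\ell)\le\frac{\ell}{\psi(\rho)}.\end{gathered}\tag{7}$$

#### Localizing flows

**Lemma 10 (shrinking).** *There is a field living in $B(c,2\rho)$, with $L\le3\ell$, $S\le6\rho$ and $W\le12\,\Theta(\rho,\ell)$, that generates a map $\sigma$ equal on $B(c,\rho)$ to the dilation $\theta$ of center $c$ and ratio $e^{-\ell}$. If a homeomorphism $f$ is the identity outside $B(c,\rho)$, then $\sigma f\sigma^{-1}=\theta f\theta^{-1}$.*

*Proof.* Take $v_t(x)=-\chi(e^t|x-c|/\rho)(x-c)$ for $0\le t\le\ell$. It is $3$-Lipschitz and lives in $B(c,2\rho e^{-t})$, which gives the bounds. For $x\in B(c,\rho)$, the curve $c+e^{-t}(x-c)$ is a trajectory. The two conjugates of $f$ agree on $\theta(B(c,\rho))$ and are the identity elsewhere. ∎

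**Lemma 11 (cancellation).** *Let $u,u'$ agree outside a set $Z\subset\mathbb R^d\times[0,1]$, and let $\zeta$ be a scalar function. Suppose $u,u',\zeta u,\zeta u'$ have finite $L$ and generate $h,h',k,k'$, respectively. Assume $\zeta=1$ along every $u$-trajectory that meets $Z$, and along the $u'$-trajectory with the same initial point. Then $h'h^{-1}=k'k^{-1}$.*

*Proof.* The $u$-trajectories that meet $Z$ are $\zeta u$-trajectories. By uniqueness, no other $\zeta u$-trajectory meets $Z$. If $y$ is the endpoint of one of them, then $x=h^{-1}(y)=k^{-1}(y)$ satisfies $h'(x)=k'(x)$. For any other $y$, the trajectories of $u$ and $\zeta u$ ending at $y$ avoid $Z$. They are then trajectories of $u'$ and $\zeta u'$, so both maps fix $y$. ∎

**Lemma 12 (freezing).** *Let $u$ be a field on $[0,1]$ with flow $h_t$, terminal map $h$, and $L(u)\le\ell$, where $\ell\ge1$. Let the points $c_i$ be at least $re^{7\ell}$ apart. There are maps $\Pi_t$ with $\operatorname{Lip}(\Pi_t)\le1+2e^{-\ell}$ such that the flow $h'_t$ of $u'_t=u_t\circ\Pi_t$, with terminal map $h'$, has the following properties.*

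*(a) On $B(c_i,r)$, the map $h_t'$ is the translation by $h_t(c_i)-c_i$.*

*(b) We have $h'=\xi h$, where $\xi$ is generated by a field living in $\bigcup_iB(h(c_i),2re^{4\ell})$ with $L\le9\ell$ and $S\le re^{7\ell}$.*

*(c) Let $f$ be generated on $[0,1]$ by a sum of pieces $w^i$ living in $B(c_i,r)$. Then $h'fh'^{-1}$ is generated by these pieces translated by $h(c_i)-c_i$. The map $h'f$ is generated by $u'+\tilde w$, where $\tilde w_t$ is the sum of the $w_t^i$ translated by $h_t(c_i)-c_i$.*

*Proof.* Put $c_i(t)=h_t(c_i)$ and $R=re^\ell$. The points $c_i(t)$ are at least $re^{6\ell}>4re^{4\ell}$ apart. On $B(c_i(t),R)$, let $\Pi_t$ be the radial map that sends radius $s$ to $R(s-r)_+/(R-r)$. Elsewhere let it be the identity. Then

$$\operatorname{Lip}(\Pi_t)\le R/(R-r)\le1+2e^{-\ell}\le2.$$

On $B(c_i(t),r)$ the field $u'_t$ is constant and equals $\dot c_i(t)$. This proves (a). Part (c) follows from (a); for its second claim, differentiate $h'_tf_t$, where $f_t$ is the flow of $\sum_iw^i$.

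For (b), note that $c_i(t)$ is a trajectory of both fields and that $L(u')\le2\ell$. A $u$-trajectory meeting the tube $Z_i=\{(x,t):|x-c_i(t)|<R\}$ stays within $Re^\ell$ of $c_i(t)$. The $u'$-trajectory with the same initial point stays within $Re^{3\ell}=re^{4\ell}$. Neither meets another tube. Hence $\xi=h'h^{-1}$ is a product of disjointly supported maps $\xi_i$, where $\xi_i$ arises from freezing at $c_i$ alone.

Pass to coordinates moving with $c_i(t)$, in which both fields vanish at the origin, and multiply both by $\chi(|x|/(re^{4\ell}))$. By Lemma 11, $\xi_i$ is obtained by running the first truncated field backward and the second forward, both centered at $h(c_i)$. These fields live in $B(h(c_i),2re^{4\ell})$ and have Lipschitz constants at most $3\operatorname{Lip}(u_t)$ and $6\operatorname{Lip}(u_t)$. Gluing gives $L\le9\ell$ and $S\le18\ell re^{4\ell}\le re^{7\ell}$. ∎

**Lemma 13 (fragmentation).** *Let $g\in\mathcal G(\ell,\delta)$ and $h\in\mathcal G(\ell')$, with $\ell\ge\max\{1,\ell'\}$ and $0<\delta<\infty$. Put $\rho=2(\sqrt d+4)e^{\ell'}\delta$. Then $hgh^{-1}$ is a product of $p=p(d)$ maps. Each is generated on $[0,1]$ by a sum of pieces living in balls of radius $\rho$ whose centers are at least $4\rho$ apart. Every piece $w$ satisfies*

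$$\operatorname{Lip}(w_t)\le C\ell,\qquad\|w_t\|_\infty\le C\rho,\qquad[w_t]_\omega\le C\,\Theta(\rho,\ell).$$

*In particular,*

$$hgh^{-1}\in\mathcal G(C\ell,Ce^{\ell'}\delta),\qquad\Lambda_\omega^*(hgh^{-1})\le C\,\Theta(e^{\ell'}\delta,\ell).\tag{8}$$

*Proof.* Tile $\mathbb R^d$ by closed cubes $Q$ of side $e^{\ell'}\delta$, with centers $c_Q$. Color them periodically with $p(d)$ colors so that centers of the same color are at least $4\rho$ apart. Let $N_i(Q)$ be the open $i\delta$-neighborhood of $h^{-1}(Q)$. Then $h(N_4(Q))\subset B(c_Q,\rho/2)$, so the sets $N_4(Q)$ of one color are disjoint.

Let $u$ generate $g$ with $L(u)\le\ell$ and $S(u)\le\delta$. Put $\chi_0=0$. For $j\ge1$, let $\chi_j$ be the supremum of $(1-\operatorname{dist}(\cdot,h^{-1}Q)/\delta)_+$ over cubes of color at most $j$, where the distance is Euclidean. Let $\chi_ju$ generate $g_j$. Since $\chi_p=1$,

$$g=(g_pg_{p-1}^{-1})\cdots(g_1g_0^{-1}).$$

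Fix $j$, and let $Q$ range over cubes of color $j$. The fields $\chi_{j-1}u$ and $\chi_ju$ differ only on $\bigcup N_1(Q)$, and their trajectories have length at most $\delta$. Lemma 11 therefore applies with a $1/\delta$-Lipschitz cutoff $0\le\zeta\le1$ that equals $1$ on $\bigcup N_3(Q)$ and $0$ outside $\bigcup N_4(Q)$. It shows that $g_jg_{j-1}^{-1}=\prod_Qf_Q$, where $f_Q$ is generated by a field living in $N_4(Q)$ with $L\le2(\ell+2)\le6\ell$.

It remains to generate $hf_Qh^{-1}$ inside $B(c,\rho)$, where $c=c_Q$. Take $\sigma$ and $\theta$ from Lemma 10 for the ball $B(c,\rho/2)$ and the ratio $e^{-6\ell}$. With $\bar h=\theta h\theta^{-1}$ and $\bar f=\theta f_Q\theta^{-1}$,

$$hf_Qh^{-1}=\sigma^{-1}\,(\bar h\bar f\bar h^{-1})\,\sigma.$$

The field of $\bar f$ lives in $B(\bar h^{-1}(c),r)$, where $r=\rho e^{-5\ell}/2$. Freeze $\bar h$ at the single point $\bar h^{-1}(c)$ to obtain $h'=\xi\bar h$. Then

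$$\bar h\bar f\bar h^{-1}=\xi^{-1}(h'\bar fh'^{-1})\,\xi.$$

By Lemma 12, this map is generated by a field living in $B(c,\rho e^{-\ell})$ with $L\le24\ell$. By the small support bound and (7), this field has

$$S\le24\ell\rho e^{-\ell}\le24\rho,\qquad W\le\frac{48\ell}{\psi(\rho e^{-\ell})}\le48\,\Theta(\rho,\ell).$$

Add the two runs of the shrinking field and normalize time as in (6). This gives the required piece, and (8) follows by gluing and (7). ∎

#### Running separated scales simultaneously

**Proposition 14.** *There are constants $M\ge2$ and $C_*$, depending only on $d$, with the following property. Let $A>0$ and $\ell_0\ge1$. Suppose that positive numbers $\ell_k,\rho_k$ and maps $g_k$, for $1\le k\le n$, satisfy*

1. *$\ell_k\ge M\ell_{k-1}$, and $\rho_k\le\rho_{k-1}/2$ if $k\ge2$;*
2. *$\Theta(\rho_k,\ell_k)\le A$;*
3. *$M\ell_{k-1}\le A\,\psi(\rho_k)$;*
4. *$g_k\in\mathcal G(\ell_k,\delta_k)$, where $\delta_k=\rho_ke^{-M\ell_{k-1}}$.*

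*Then $\Lambda_\omega^*(g_1\cdots g_n)\le C_*A$.*

*Proof.* We use induction on $n$. All constants below are independent of $n$ and of $M$, which is chosen last. We take $M$ large enough that $\varrho_k:=2(\sqrt d+4)\delta_k\le\rho_k$. By (8), $\Lambda_\omega^*(g_1)\le CA$. This settles $n=1$, and leaves the product over $2\le k\le n$.

*Step 1: sorting by color.* Lemma 13 with $h=\mathrm{id}$ gives $g_k=f_k^1\cdots f_k^p$, with balls of radius $\varrho_k$. In any group,

$$g_2\cdots g_n=P^1\cdots P^p,\qquad P^j=\prod_{k=2}^nh_k^jf_k^j(h_k^j)^{-1},\qquad h_k^j=\prod_{i=2}^{k-1}\big(f_i^{j+1}\cdots f_i^p\big),$$

with indices increasing from left to right. By condition 1, $h_k^j\in\mathcal G(C_1\ell_{k-1})$.

Fix $j$ and drop it from the notation. Put

$$m_k(s)=\min\{\ell_ks,\ \rho_k,\ A\,\omega(s)\}.$$

Suppose the pieces generating $f_k$ are rescaled by a ratio at most $1$, translated into disjoint balls and summed. By Lemma 13 and condition 2, the resulting field $\tilde w^k$ satisfies $|\Delta\tilde w_t^k|\le C_2\,m_k(|\Delta x|)$.

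*Step 2: inserting the scales one at a time.* We construct maps $a_k,b_k,H_k$ such that

$$\prod_{i=2}^kh_if_ih_i^{-1}=(a_2\cdots a_k)\,H_k\,(b_2\cdots b_k)^{-1},\qquad a_k,b_k\in\mathcal G\big(\kappa\ell_{k-1},\ \delta_ke^{\kappa\ell_{k-1}}\big),\tag{9}$$

where $\kappa=\kappa(d)\ge1$ is determined below and $M\ge2\kappa$. The map $H_k$ will be generated on $[0,1]$ by

$$U^k_t=U_t^{k-1}\circ\Pi_t^k+\tilde w_t^k,\qquad U^1=0,\qquad\operatorname{Lip}(\Pi^k_t)\le1+2e^{-\ell_{k-1}},$$

with $\tilde w^k$ as in Step 1. Since $\ell_i\ge2^i$, the product of all these Lipschitz bounds is at most $2$. Expanding the recursion therefore gives

$$|\Delta U_t^k|\le2C_2\sum_{i\le k}m_i(|\Delta x|),\qquad L(U^k)\le4C_2\ell_k.\tag{10}$$

Suppose the construction is complete up to $k-1$. Put

$$H=H_{k-1},\qquad\Sigma=b_2\cdots b_{k-1},\qquad h=\Sigma^{-1}h_k.$$

We have $\Sigma\in\mathcal G(2\kappa\ell_{k-2})\subset\mathcal G(\ell_{k-1})$. Thus $h\in\mathcal G(\ell)$ and $L(U^{k-1})\le\ell$, where

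$$\ell=\max\{C_1+1,\,4C_2\}\,\ell_{k-1}.$$

This choice of $\ell$ does not involve $\kappa$. Let $c_i$ be the centers of the balls of $f_k$, and put $r=\varrho_ke^{-8\ell}$. Each of the families $(c_i)$ and $(h(c_i))$ is $re^{7\ell}$-separated. We perform three operations.

- Glue the maps of Lemma 10 into $\sigma\in\mathcal G(24\ell,6\varrho_k)$, which shrinks each $B(c_i,\varrho_k)$ to $B(c_i,r)$. Then $f_k=\sigma^{-1}\bar f\sigma$, where the rescaled pieces generate $\bar f$.
- Freeze $h$ at the points $c_i$ to obtain $h'=\xi h$. The map $\check f=h'\bar fh'^{-1}$ is generated by the same pieces, translated to the balls $B(h(c_i),r)$.
- Freeze $U^{k-1}$ at the points $h(c_i)$ to obtain $H'=\xi'H$, and set $H_k=H'\check f$. By Lemma 12(c), a field $U^k$ of the required form generates $H_k$.

Define

$$b_k=(h\sigma^{-1}h^{-1})\,\xi^{-1},\qquad a_k=(Hb_kH^{-1})\,\xi'^{-1}.$$

Then $hf_kh^{-1}=b_k\check fb_k^{-1}$, and so

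$$H\Sigma^{-1}(h_kf_kh_k^{-1})=H\,b_k\check fb_k^{-1}\,\Sigma^{-1}=a_kH_k(\Sigma b_k)^{-1}.$$

This gives the identity in (9). We have $\xi,\xi'\in\mathcal G(9\ell,\varrho_k)$, so two applications of (8) give $a_k,b_k\in\mathcal G(C\ell,Ce^{2\ell}\varrho_k)$. Choosing $\kappa$ large in terms of $d$ yields the bounds in (9).

*Step 3: the cost of $H_n$.* Given $s>0$, let $q$ be the largest index with $\rho_q\ge s$, or $q=0$ if there is none. Conditions 1 and 3 and inequality (2) bound the following sums whenever they are nonempty:

$$\sum_{k<q}m_k(s)\le2\ell_{q-1}s\le A\,\psi(\rho_q)\,s\le A\,\omega(s),$$

$$\sum_{k>q}m_k(s)\le2\rho_{q+1}\le\frac{2\,\omega(s)}{\psi(\rho_{q+1})}\le A\,\omega(s).$$

Also $m_q(s)\le A\,\omega(s)$ if $q\ge1$. By (10), $\Lambda^*_\omega(H_n)\le6C_2A$.

*Step 4: the errors.* We claim that $(a_k)_{k=2}^n$ and $(b_k)_{k=2}^n$ satisfy the hypotheses of the proposition, after a shift of index, with the same $\rho_k$ and with

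$$\ell_k'=\kappa\ell_{k-1}\quad(1\le k\le n),\qquad A'=\kappa A/M.$$

Condition 1 is clear. By the original condition 3, $M\ell'_{k-1}\le\ell_k'\le A'\psi(\rho_k)$. This gives condition 3 and, by (7), condition 2. Condition 4 follows from (9), because

$$\delta_ke^{\kappa\ell_{k-1}}\le\rho_ke^{-\kappa\ell_{k-1}}\le\rho_ke^{-M\ell'_{k-1}}.$$

Each of these sequences has $n-1$ terms, so by induction its product costs at most $C_*A'$. Summing over the $p$ colors and including $g_1$,

$$\Lambda_\omega^*(g_1\cdots g_n)\le C_3A+2p\,C_*\kappa A/M.$$

Taking $C_*=2C_3$ and $M\ge4p\kappa$ closes the induction. ∎

#### Splitting a monotone map into scales

By (4) and Lemma 8, it suffices to prove the upper bound in Theorem 3 for finite $\Omega$. Put $D=D_\omega(T)$. We may assume $0<D<\infty$, since $D=0$ means that $T$ is a translation.

Let $V=T-\mathrm{id}$. For integers $j\ge6$, define

$$\eta(j)=\max\big\{|\Delta V|:\ |\Delta V|>e^{j/2}|\Delta x|\big\},$$

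with $\max\emptyset=0$. This sequence is nonincreasing and eventually zero.

Along any path $z$ from $\Delta x$ to $\Delta T$ we have $|z|\le|\Delta x|+|z-\Delta x|$. Therefore

$$D\ge\int_0^{|\Delta V|}\frac{dr}{\omega(|\Delta x|+r)}.\tag{11}$$

If $\eta(j)>0$, apply (11) to a maximizing pair and keep only $r\ge e^{-j/2}\eta(j)$. On that range $\omega(|\Delta x|+r)\le2\omega(r)$, so $\Theta(\eta(j),j/2)\le2D$. By (7),

$$\Theta(\eta(j),j)\le4D.\tag{12}$$

**Lemma 15.** *For $t\ge6$ there are maps $Y_t=T_{e^{-t}}-R_t$ on $\Omega$ and a field $w$ such that $\dot Y_t=w_t\circ Y_t$ and*

$$\operatorname{Lip}(R_t)\le2e^{-t/2},\qquad\operatorname{Lip}(w_t)\le1+12e^{-t/2},$$

$$\max\big\{\|w_t\|_\infty,\ \|Y_t-\mathrm{id}\|_\infty\big\}\le2e^{-t}\eta(\lfloor t\rfloor).$$

*Proof.* Every pair satisfies $|\Delta V|\le\max\{e^{j/2}|\Delta x|,\eta(j)\}$. Hence $V$ is $e^{j/2}$-Lipschitz on a maximal $e^{-j/2}\eta(j)$-separated subset of $\Omega$. Let $V_j$ be a Kirszbraun extension from that subset. Then $|V-V_j|\le2\eta(j)$ on $\Omega$. Set

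$$R_t=\int_t^\infty e^{-s}V_{\lfloor s\rfloor}\,ds,\qquad\text{so that}\qquad Y_t=\mathrm{id}+\int_t^\infty e^{-s}(V-V_{\lfloor s\rfloor})\,ds.$$

This gives the bounds on $R_t$ and $Y_t-\mathrm{id}$, as well as $|\dot Y_t|\le2e^{-t}\eta(\lfloor t\rfloor)$.

Monotonicity gives $|\Delta T_s|^2\ge(1-s)^2|\Delta x|^2+s^2|\Delta T|^2$. Thus

$$|\Delta x|\le2|\Delta T_s|,\qquad s|\Delta T|\le|\Delta T_s|\qquad(0<s\le1/2).\tag{13}$$

Take $s=e^{-t}$ and $\epsilon=4e^{-t/2}\le1/4$. Then $|\Delta Y_t|\ge(1-\epsilon)|\Delta T_s|$, while

$$|\Delta\dot Y_t|\le s|\Delta T|+(s+e^{-t/2})|\Delta x|\le(1+\epsilon)|\Delta T_s|.$$

Since $(1+\epsilon)/(1-\epsilon)\le1+3\epsilon$, Lemma 9(a) provides $w$. ∎

#### Conclusion of the proof

*Step 1: blocks of scales.* Let $N=N(d)\ge2$ be an integer, fixed in Step 3. Put $t_0=6$ and $\eta_k=\eta(t_k)$. If $\eta_k>0$, let $t_{k+1}$ be the least integer $t\ge Nt_k$ such that $\eta(t)\le\eta_ke^{-2Nt_k}$. Stop at the first $n$ with $\eta_n=0$. We claim that

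$$\Theta(\eta_k,t_{k+1})\le16ND\qquad(0\le k<n).\tag{14}$$

If $t_{k+1}=Nt_k$, this follows from (7) and (12). Otherwise $t=t_{k+1}-1$ satisfies $\eta(t)>\eta_ke^{-2Nt_k}$, and

$$\Theta(\eta_k,t_{k+1})\le\Theta(\eta_k,2Nt_k)+\Theta(\eta(t),2t)\le8ND+8D.$$

Let $g_k$ be the flow of $w$ from time $t_{k+1}$ back to time $t_k$. Since $Y_{t_n}=\mathrm{id}$, we have $Y_6=g_0\cdots g_{n-1}$ on $\Omega$. Lemma 15 gives

$$\int_6^t\operatorname{Lip}(w_s)\,ds\le t-6+24e^{-3}\le t.$$

Hence $g_k\in\mathcal G(t_{k+1},2e^{-t_k}\eta_k)$, and every product of distinct maps $g_i$ with $i<k$ lies in $\mathcal G(t_k)$.

*Step 2: separating even and odd blocks.* For even $k$ put $\tilde g_k=g_k$. For odd $k$ put $\tilde g_k=h_kg_kh_k^{-1}$, where $h_k=g_0g_2\cdots g_{k-1}$. Then

$$g_0\cdots g_{n-1}=(\tilde g_1\tilde g_3\cdots)(\tilde g_0\tilde g_2\cdots).$$

Apply (8) with $\ell=t_{k+1}$ and $\ell'=t_k$. The factor $e^{t_k}$ lost in conjugation cancels the factor $e^{-t_k}$ in the displacement of $g_k$. With a constant $C_4\ge1$ independent of $N$, and using (14), we get

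$$\tilde g_k\in\mathcal G(C_4t_{k+1},C_4\eta_k),\qquad\Lambda_\omega^*(\tilde g_k)\le CND.$$

The second bound takes care of $\tilde g_0$ and $\tilde g_1$.

*Step 3: applying Proposition 14.* Fix $N=\lceil(M+1)C_4\rceil$ and $A=20C_4ND$. Consider the indices $2\le k<n$ of one parity. Assign to $\tilde g_k$ the Lipschitz parameter $C_4t_{k+1}$ and the scale

$$\rho_k=\eta_ke^{Nt_{k-1}}\le\eta_{k-1}e^{-Nt_{k-1}}.$$

The preceding Lipschitz parameter is $C_4t_{k-1}$. For the first index of the sequence, this number serves as $\ell_0$. We check the four conditions.

1. We have $t_{k+1}\ge Mt_{k-1}$ and $\rho_{k+1}\le\eta_k/2\le\rho_k/2$.
2. By (7), (12) and (14),
$$\Theta(\rho_k,C_4t_{k+1})\le\Theta(\eta_{k-1},Nt_{k-1})+\Theta(\eta_k,C_4t_{k+1})\le4ND+16C_4ND\le A.$$
3. By (7) and (12), $\psi(\rho_k)\ge\psi(\eta_{k-1}e^{-t_{k-1}})\ge t_{k-1}/(4D)$. Thus $MC_4t_{k-1}\le A\,\psi(\rho_k)$.
4. By the choice of $N$, we have $C_4\eta_k\le\rho_ke^{-MC_4t_{k-1}}$.

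Applying the proposition to both parities gives $\Lambda_\omega^*(Y_6)\le CD$.

*Step 4: from $Y_6$ to $T$.* For a given pair put $\bar r=\max\{|\Delta x|,|\Delta T|\}$. By (11) and (2), $|\Delta V|\le3D\,\omega(\bar r)$. Since $Y_6-\mathrm{id}=e^{-6}V-R_6$, Lemma 15 gives

$$|\Delta(Y_6-\mathrm{id})|\le\min\{\bar r,\eta(6)\}\le4eD\,\omega(\bar r).$$

When $\eta(6)>0$, the last step uses (2) and $1/\psi(\eta(6))\le e\,\Theta(\eta(6),1)\le4eD$.

For $0\le t\le1$, let $Z_t=(1-t)Y_6+tT_{1/2}$. Then $Z_t=T_s-(1-t)R_6$ for some $s\in[e^{-6},1/2]$. By (13),

$$|\Delta Z_t|\ge\tfrac34|\Delta T_s|\ge\tfrac34e^{-6}\,\bar r.$$

Since $\dot Z_t=\frac12V-(Y_6-\mathrm{id})$, it follows that $|\Delta\dot Z_t|\le CD\,\omega(|\Delta Z_t|)$. Lemma 9(b) and Step 3 now give

$$\Lambda_\omega^*\big(\tfrac12(\mathrm{id}+T)\big)\le CD.$$

The map $T^{-1}$ on $T(\Omega)$ is monotone and has the same two-particle cost, so the same bound holds for $\frac12(\mathrm{id}+T^{-1})$. Finally,

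$$T=\big(\tfrac12(\mathrm{id}+T^{-1})\big)^{-1}\circ\tfrac12(\mathrm{id}+T),$$

and therefore $\Lambda_\omega^*(T)\le C_dD$. ∎

### A.5 Proofs of Corollary 4 and Proposition 5

*Proof of Corollary 4.* The angle between $\Delta x$ and $\Delta T$ is at most $\pi/2$. Join them by a circular arc followed by a radial segment. If $\omega(|\Delta x|)\ge|\Delta x|$, this gives

$$\operatorname{dist}_\omega(\Delta x,\Delta T)\le\frac\pi2+\bigg|\int_{|\Delta x|}^{|\Delta T|}\frac{dr}{\omega(r)}\bigg|.\tag{15}$$

Conversely, if $\Lambda^*_\omega(T)<\infty$, then (4) and the Osgood condition make $T$ and $T^{-1}$ uniformly continuous.

(a) Put $\alpha=\ln(1/|\Delta x|)$ and $\beta=\ln(1/|\Delta T|)$. Under the quantitative hypotheses, $\alpha,\beta\ge0$ and $\gamma\alpha\le\beta+\ln H$. Hence

$$1+\alpha\le\frac{(1+\beta)(1+\ln H)}{\gamma},$$

and the same holds with $\alpha$ and $\beta$ exchanged. The integral term in (15) equals

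$$\bigg|\int_\alpha^\beta\frac{ds}{\max\{1,s\}}\bigg|\le2\,\bigg|\ln\frac{1+\beta}{1+\alpha}\bigg|\le2\ln\frac{1+\ln H}\gamma.$$

Theorem 3 gives the stated bound. Larger diameters reduce to this case by conjugating with a dilation, which has finite log-Lipschitz cost.

Conversely, let $\Lambda=\Lambda^*_{\omega_{\log}}(T)<\infty$. Inequality (4) gives $|\ln(\beta/\alpha)|\le\Lambda$ whenever $\alpha,\beta\ge1$. Together with uniform continuity and boundedness, this shows that $T$ and $T^{-1}$ are $e^{-\Lambda}$-Hölder. This proves both the necessity and the lower bound.

(b) Necessity was shown above. If $T$ is continuous, then $T$ and $T^{-1}$ are uniformly continuous by compactness. Let $r_0$ bound the diameters of $\Omega$ and $T(\Omega)$. Choose $r_{k+1}=r_ke^{-\ell_k}$, with $\ell_0\ge1$ and $\ell_{k+1}\ge2\ell_k$, so small that

$$\min\{|\Delta x|,|\Delta T|\}\le r_{k+1}\quad\Longrightarrow\quad\max\{|\Delta x|,|\Delta T|\}\le r_k.$$

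The function $\omega(r)=\sum_k\min\{\ell_kr,r_k\}$ is concave and nondecreasing, and $\omega(r)\ge r$ for $r\le r_0$. On $[r_{k+1},r_k]$ we have $\min\{\ell_kr,r_k\}\le\omega(r)\le4\ell_kr$. Thus

$$\frac14\le\int_{r_{k+1}}^{r_k}\frac{dr}{\omega(r)}\le2,$$

so $\omega$ is an Osgood modulus. For each pair, $|\Delta x|$ and $|\Delta T|$ lie in the union of two adjacent intervals of this kind. By (15), $D_\omega(T)\le4+\pi/2$, and Theorem 3 applies. ∎

*Proof of Proposition 5.* Consider a time at which $\tau=\tau(t)\in(0,1/2]$. The particle that started at $0$ is at rest. The particle that started at $x=\tau^2$ is at position $(2-\tau)\tau^2\le2\tau^2$, and its velocity is $\dot\tau\,(\tau-\tau^2)\ge\tau\dot\tau/2$. Therefore

$$\frac{d}{dt}(2\tau^2)\le8\,[v_t]_\omega\,\omega(2\tau^2).$$

Dividing by $\omega(2\tau^2)$ and integrating over these times gives

$$8\int_0^1[v_t]_\omega\,dt\ge\int_0^{1/2}\frac{dr}{\omega(r)}=\infty.\qquad∎$$
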